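# When Do Data Determine the Blocks? Unique Factorization of Modular Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A constructive causal abstraction computes each high-level concept from one block of a representation, and it survives changes of representation that act block by block. This leaves open whether two models that explain the same data must be related in that way. We answer this question for causally interacting blocks with modular stochastic mechanisms, and for independent block processes. We prove that the concepts of any two such models differ only by a regrouping of common pieces and an orthogonal transformation of a Gaussian factor. Blocks may be multidimensional, discrete, or manifold-valued, their number may be unknown, and the encoders may be arbitrary invertible measurable maps. The proof needs no smoothness, moment, or genericity assumption. Irreducible blocks without nuisance variation are identifiable if and only if no two of them form a matched Gaussian pair. When they are identifiable, every constructive abstraction transfers from one model to the other. A second exact criterion covers learners that are not constrained to be modular.

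## 1 Introduction

Identifiability theory studies how far two explanations of the same data can differ. For linear mixing, the answer is essentially complete: independent components and independent subspaces are unique except for rotations of a Gaussian part (Comon, 1994; Gutch and Theis, 2012). For nonlinear mixing, independent samples from one distribution identify nothing (Hyvärinen and Pajunen, 1999). Time or context can restore identifiability, but the known guarantees are mostly sufficient conditions on derivatives of smooth densities, usually for scalar factors (Hyvärinen et al., 2019; Hälvä et al., 2021).

The gap matters when a concept occupies a whole block, such as an object slot, a circular feature, or a group of discrete units. Zaghw et al. (2026) show that blockwise bijections followed by compatible permutations are the largest class of transformations preserving every constructive causal abstraction on given blocks. They take the blocks and the abstraction as known, and they name their recovery as a main open problem. To apply their result to two independently fitted models, one must first know that the models have the same blocks.

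We study this question for stochastic models in which each block has its own noise. We attach to each block a concept, namely the part of its value that responds to the context or is informative about other times. We then describe how the concepts of any two models of the same data are related.

This paper makes three contributions.

1. **We prove a common refinement theorem for nonlinear block representations.** Any two modular representations have the same concepts up to regrouping and a Gaussian rotation (Theorem 1). The theorem allows any causal graph between successive states, including graphs with feedback.

2. **We characterize when blocks are identifiable.** For irreducible blocks without nuisance variation, a matched Gaussian pair is the only obstruction (Theorem 2). This gives a unique factorization theorem for nonlinear independent subspace analysis (Corollary 1) and the transfer of causal abstractions between models (Corollary 2).

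3. **We characterize the concepts that remain intact without a modularity constraint on the learner.** A concept stays in one block, whatever nuisance accompanies it, exactly when its log-likelihood process is not a sum of two independent random processes (Theorem 3).

## 2 Background

**Notation.** All state spaces are standard Borel. Observations lie in a space $\mathcal O$ with a reference law $P$, and a *statistic* is a measurable map on $\mathcal O$. We write $A\preceq A'$ if $A$ is almost surely a measurable function of $A'$, and $A\simeq A'$ if this holds in both directions. Up to null sets, every family of statistics generates the same $\sigma$-algebra as a single statistic.

Let $\mathcal L$ be the space of real statistics modulo null sets and additive constants, with the topology induced by convergence in probability. This space depends only on the null sets of $P$. Tildes mark the objects of a second model. Appendix A collects the terminology.

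We use a stochastic version of the causal models of Geiger et al. (2025), in which each mechanism reads the current state and draws a new value for its block.

**Definition 1 (Stochastic SCMs and interventions).** A *stochastic structural causal model* (SCM) $L$ has states $x=(x_1,\dots,x_B)$, inputs $a$, and one Markov kernel $\kappa_b(\cdot\mid x,a)$ for each block. The next state has law $\bigotimes_b\kappa_b(\cdot\mid x,a)$. A *hard intervention* replaces the kernels of some blocks by point masses.

An abstraction should reproduce these mechanisms after each block has been summarized (Rubenstein et al., 2017; Beckers and Halpern, 2019).

**Definition 2 (Constructive causal abstraction).** Given *cell maps* $\alpha_b$, put $\tau(x)=(\alpha_b(x_b))_b$. A stochastic SCM $H$ is a *constructive abstraction* of $L$ if, for all $b$ and $a$ and almost every $x$,
$$
(\alpha_b)_*\,\kappa_b(\cdot\mid x,a)=\kappa^H_b(\cdot\mid\tau(x),a). \tag{1}
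$$
The intervention map $\omega$ sends the setting $x_b=i_b$ to the high-level setting $\alpha_b(i_b)$.

Equation (1) holds separately for each block. It therefore remains true after any complete-block intervention $I$ on $L$ and the intervention $\omega(I)$ on $H$.

## 3 Identifying Constructive Causal Abstractions

We first specify the data and the representations that explain them. We then determine the ambiguity that remains.

### 3.1 Setup

**Assumption 1 (Data).** We are in one of two settings.

- **Setting I (interacting mechanisms).** The data are mutually absolutely continuous laws $(P_u)_{u\in U}$ on $\mathcal O$, indexed by an arbitrary set of contexts. We put $P=P_{u_0}$ for some $u_0\in U$.
- **Setting II (independent processes).** The data are the law of a process $(O_t)_{t\in\mathbb T}$ whose one-time marginals are mutually absolutely continuous. We let $P$ be one of these marginals.

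In Setting I, a context may be an environment, a network input, or a pair $(o,a)$ of a previous observation and an input. The last choice describes the SCMs of Definition 1. Setting II requires neither stationarity nor the Markov property.

**Definition 3 (Block representation).** Statistics are *decoupled* if they are mutually independent under every $P_u$ (Setting I), or if evaluating them along $(O_t)$ gives mutually independent processes (Setting II). A *block representation* is a tuple $X=(X_1,\dots,X_B)$ of decoupled statistics that almost surely determines the observation.

The true latent blocks under an injective mixing map form a block representation. So do the blocks of any learned model of the same kind that has an injective decoder and fits the data exactly.

In Setting I, independence splits each log-likelihood ratio:
$$
\ell_u:=\log\frac{dP_u}{dP}=\sum_{b=1}^B\ell_{u,b}.
$$
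Here $\ell_{u,b}$ is the log-likelihood ratio of $X_b$. It is also the log-likelihood ratio of the *interchange intervention* that runs mechanism $b$ in context $u$ and every other mechanism in context $u_0$. We ask that these interventions stay within the log-linear family generated by the data.

**Definition 4 (Modularity).** In Setting I, let $V\subseteq\mathcal L$ be the closed span of the $\ell_u$, and let $V_b$ be the closed span of the $\ell_{u,b}$. The representation is *modular* if $V_b\subseteq V$ for every $b$. In Setting II, every block representation is called modular.

Modularity does not depend on $u_0$. It can be checked on a fitted model without knowing the ground truth, and it is automatic in several standard model classes.

**Proposition 1 (Modular model classes).** In Setting I, a block representation is modular in each of the following cases.

(a) *Mechanisms followed by blockwise noise.* The law of $X_b$ depends on $u$ through a parameter $F_b(u)$, and the range of $F=(F_1,\dots,F_B)$ is a product set or a connected open subset of a Euclidean space.

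(b) *Exponential families.* The blocks follow exponential families with $k$ sufficient statistics in total, and the differences between the attained natural parameters span $\mathbb R^k$.

(c) *Stochastic hard interventions.* The contexts are all pairs $(v,I)$ with $I\in\mathcal I$. Each block in $I$ is drawn from a fixed law of its own, and the other blocks use their mechanisms at $v$. The family $\mathcal I$ contains $\emptyset$, and its indicator vectors span $\mathbb R^B$.

Moreover, if $\dim V<\infty$, then $\sum_b\dim V_b\ge\dim V$, with equality exactly for modular representations.

Case (a) includes every continuous injective mechanism map $F:\mathbb R^d\to\mathbb R^d$, whatever its causal graph. With $F=\mathrm{id}$, it includes a static system with arbitrary dependence among its blocks, observed before and after each block is independently perturbed. The last statement shows that, when a modular representation exists and $\dim V<\infty$, a learner obtains one by minimizing the total number of sufficient statistics.

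A block may also contain nuisance variation about which the data say nothing. We remove it with a many-to-one cell map. In Setting II, call a pair $(t,J)$, with $J\subseteq\mathbb T\setminus\{t\}$ finite, *admissible* if at least one of the following holds:

- the law of $(O_t,O_J)$ has a positive density with respect to the product of the laws of $O_t$ and $O_J$;
- the maximal correlation between functions of $O_t$ and functions of $O_J$ is less than one.

The second alternative allows singular transitions and varying supports.

**Definition 5 (Concepts).** The *concept* $Z_b=\pi_b(X_b)$ of block $b$ is the statistic generated by

- the ratios $\ell_{u,b}$, $u\in U$, in Setting I;
- the functions $\mathbb E[\varphi((X_b(O_s))_{s\in J})\mid X_b(O_t)=\cdot\,]$, for bounded $\varphi$ and admissible $(t,J)$, in Setting II.

The representation is *lossless* if $Z_b\simeq X_b$ for every $b$.

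Thus $Z_b$ is the minimal sufficient statistic of the block for the context, or for the block's values at the admissible other times.

### 3.2 The Ambiguity Left by the Data

Two operations can change the blocks without changing the data. The first is regrouping: three modules $A_1,A_2,A_3$ may be represented as $((A_1,A_2),A_3)$ or as $(A_1,(A_2,A_3))$. The second is rotation. If $X_1\sim\mathcal N(m_1(u),1)$ and $X_2\sim\mathcal N(m_2(u),1)$ are independent, then so are $(X_1\pm X_2)/\sqrt2$. Our main theorem says that nonlinear encoders add no further ambiguity about the concepts.

**Definition 6 (Gaussian statistic).** A statistic $G$ with finitely or countably many real coordinates is *Gaussian* if its coordinates are independent standard normal variables under $P$ and

- in Setting I, $G\sim\mathcal N(m(u),I)$ under $P_u$, with $m(u)$ square-summable;
- in Setting II, $(G(O_t))_t$ is a Gaussian process.

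**Theorem 1 (Common refinement up to a Gaussian rotation).** *Let $X$ and $\tilde X$ be modular representations of the same data, with concepts $Z_1,\dots,Z_B$ and $\tilde Z_1,\dots,\tilde Z_{\tilde B}$. There are statistics $N_{bc}$ and Gaussian statistics $G=(G_1,\dots,G_B)$ and $\tilde G=(\tilde G_1,\dots,\tilde G_{\tilde B})$ such that:*

*(i) $G$ and all the $N_{bc}$ are decoupled;*

*(ii) $\tilde G=QG$ for an orthogonal operator $Q$;*

*(iii) for all $b$ and $c$,*
$$
Z_b\simeq(G_b,N_{b1},\dots,N_{b\tilde B}),\qquad
\tilde Z_c\simeq(\tilde G_c,N_{1c},\dots,N_{Bc}).
$$

*Some pieces may be empty or constant.*

All proofs are in Appendix B. The argument has two parts. We first construct, from the data alone, a linear space of features that every modular representation splits into independent subspaces. This space may be infinite-dimensional, and its elements need not have moments. We then show that any two such splittings commute, except on an independent Gaussian summand.

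Regrouping can separate the parts of a concept only if that concept is composite. The next definition excludes this case and names the remaining obstruction.

**Definition 7 (Irreducible concepts and matched Gaussian pairs).** A nonconstant concept is *reducible* if $Z_b\simeq(A,A')$ for nonconstant decoupled statistics $A,A'$. In Setting I, we also require the log-likelihood ratios of $A$ and $A'$ to lie in $V$. A nonconstant concept that is not reducible is *irreducible*.

Concepts $Z_b$ and $Z_{b'}$, with $b\ne b'$, form a *matched Gaussian pair* if $Z_b\simeq G$ and $Z_{b'}\simeq G'$ for Gaussian statistics of the same positive dimension. In Setting II, we also require $G$ and $G'$ to have the same covariance function.

**Theorem 2 (Exact condition for block identifiability).** *Let $X$ be a lossless modular representation with $B$ irreducible concepts. The following are equivalent:*

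*(a) No two concepts form a matched Gaussian pair.*

*(b) For every modular representation $\tilde X$, there is a map $\sigma$ with $\tilde Z_c\simeq(Z_b)_{b:\sigma(b)=c}$ for every $c$.*

*(c) For every modular representation $\tilde X$ with $B$ blocks and nonconstant concepts, there are a permutation $\sigma$ and almost everywhere invertible maps $D_b$ with $\tilde Z_{\sigma(b)}=D_b(Z_b)$.*

*The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) also hold without losslessness.*

In Setting I, condition (a) says that at most one concept is a reparameterized scalar Gaussian whose mean alone responds to the context. By (b), the learner need not know $B$, since it is the largest possible number of nonconstant concepts.

Irreducible blocks exist under ordinary regularity conditions. We state this for independent subspace analysis (ISA).

**Corollary 1 (Unique factorization for nonlinear ISA).** *In Setting II, suppose that in some coordinates $\mathcal O=\mathbb R^d$ and all finite-dimensional laws have positive $C^1$ densities. Suppose that the one-block representation is lossless. Then there is a lossless representation with irreducible concepts, and it has at most $d$ blocks. Unless it contains a matched Gaussian pair, it is the only such representation, up to permutation and blockwise almost everywhere invertible maps.*

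### 3.3 Learners Without a Modularity Constraint

In Setting I, a learner may impose conditional independence alone. It may then split one feature into several that respond to the same signal, as when a Poisson count is the sum of two independent counts. To describe when this can happen, regard $\Lambda_b=(\ell_{u,b})_{u\in U}$ as a random process under $P$. Call it *decomposable* if it has the law of a sum of two independent processes, neither of which is deterministic.

**Theorem 3 (Concepts that no learner can split).** *In Setting I, let $X$ be modular and fix a block $b$.*

*(i) If $\Lambda_b$ is not decomposable, then every block representation $\tilde X$, modular or not, has a block $c$ with $Z_b\preceq\tilde Z_c$.*

*(ii) If $\Lambda_b$ is decomposable, there is a modular model with the same joint law of $(\Lambda_1,\dots,\Lambda_B)$ in every context for which the conclusion of (i) fails.*

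*(iii) Suppose that countably many ratios $h=(\ell_{u_i,b})_i$, viewed as functions of the block value, span a dense subspace of $V_b$ and satisfy*
$$
h(x)+h(x')=h(y)+h(y')\ \Longrightarrow\ h(x)\in\{h(y),h(y')\}. \tag{2}
$$
*Then $\Lambda_b$ is not decomposable.*

The model in (ii) has the same concepts as the original and differs only in its nuisance variation. Condition (2) involves no derivatives. It holds for finite-valued blocks whose logits vary freely, and for Gaussian blocks whose means and covariances vary freely.

**Implication for causal abstractions.** Take contexts $u=(o,a)$ in Setting I, and suppose that $X$ and $\tilde X$ are bijections onto the products of their block spaces. They define stochastic SCMs $L$ and $\tilde L$, where $\kappa_b(\cdot\mid X(o),a)$ is the law of $X_b$ under $P_{(o,a)}$.

**Corollary 2 (Transfer of abstractions).** *Let $X$ be modular with $B$ irreducible concepts and no matched Gaussian pair. Let $\tilde X$ be modular with $B$ blocks and nonconstant concepts. If $H$ is a constructive abstraction of $L$ with cell maps $\beta_b\circ\pi_b$, then $H$ is a constructive abstraction of $\tilde L$ with cell maps $\beta_b\circ D_b^{-1}\circ\tilde\pi_{\sigma(b)}$.*

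For lossless $X$, this covers every constructive abstraction of $L$. In that case the change of representation $\tilde X\circ X^{-1}$ is, almost everywhere, a blockwise map followed by a permutation. The structure required by Zaghw et al. (2026) is thus a consequence of fitting the same data.

## 4 Examples

The first two examples apply the results. The last three show that the main hypotheses cannot be dropped.

**Interacting manifold-valued blocks.** Let block $b$ lie on the unit sphere of $\mathbb R^{d_b}$, $d_b\ge2$, with density proportional to $\exp\langle F_b(u),x_b\rangle$. Each $F_b$ may depend on all blocks of the previous state. Suppose that the differences $F(u)-F(u_0)$ span $\prod_b\mathbb R^{d_b}$.

The model is modular and lossless, and $V_b$ consists of the linear functions on the sphere. A sphere is not a product set in any linear coordinates, so each concept is irreducible by Lemma 3. No concept is Gaussian, because its log-likelihood ratios are bounded. Theorem 2 identifies all blocks. The same holds after adding Poisson count blocks, for which $\dim V_b=1$, provided the spanning condition extends to their log-rates.

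**Random hard interventions.** Let independent stationary blocks have arbitrary nondegenerate laws. At each step, block $b$ keeps its value with probability $\theta_b\in(0,1)$ and is otherwise redrawn from its law. A transition density need not exist, but the one-step maximal correlation is $\max_b\theta_b<1$.

Every centered square-integrable function of block $b$ is an eigenfunction of the transition operator with eigenvalue $\theta_b$, so the block is lossless. A product of centered functions of two decoupled parts would have one-step correlation $\theta_b^2$. So would the square of a coordinate of a Gaussian statistic. Both are impossible, so Theorem 2 identifies the blocks.

**Nuisance variation is not identifiable.** If two blocks each contain a uniform variable that is independent of everything else, any measure-preserving bijection of the square can mix these variables. This is why the theorems concern the concepts $Z_b$.

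**Modularity is needed.** Let $X_1$ and $X_2$ be independent gamma variables with unit scale and shapes $u=(u_1,u_2)\in(0,\infty)^2$. Then $V$ is spanned by $\log X_1$ and $\log X_2$, and both concepts are irreducible and non-Gaussian. Yet $X_1+X_2$ and $X_1/(X_1+X_2)$ are also independent in every context (Lukacs, 1955). This second representation is not modular, because $\log(X_1+X_2)\notin V$.

**Admissibility is needed.** Let $\Gamma$ be the compact group dual to the discrete group $\mathbb Q$. Let $O_0$ have Haar law on $\Gamma^2$, and let $O_1=O_0+\xi$, where $\xi$ is independent with Fourier transform $e^{-|q|^2}$, $q\in\mathbb Q^2$. The characters are eigenfunctions with eigenvalues $e^{-|q|^2}$. Hence no nonconstant function of $O_0$ is determined by $O_1$, although the maximal correlation is one.

The rotation of $\mathbb Q^2$ with cosine $3/5$ and sine $4/5$ induces an automorphism that preserves the law of the process. It turns the coordinate representation $X$ into another representation $\tilde X$, and each $X_b$ is independent of each $\tilde X_c$ under $P$.

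If the pair $(0,\{1\})$ were allowed in Definition 5, both representations would be lossless. The conclusion of Theorem 1 would then make every $N_{bc}$ constant. It would also make $G_1$ orthogonal to $\tilde G=QG$, and hence empty. So $X_1$ would be constant, which is false.

## 5 Related Works

**Identifying causal abstractions.** Zaghw et al. (2026) characterize the transformations that preserve given abstractions, whereas we characterize the transformations allowed by the data. Li et al. (2025) identify a quotient of a causal model from counterfactual pairs, and Cao et al. (2026) use such pairs to recover scalar variables from logarithmically many interventions. Saulus et al. (2026) discover abstractions of low-rank graphs. Our concepts follow the idea of merging statistically indistinguishable values, which underlies causal feature learning (Chalupka et al., 2017) and the minimal causal variables of Lippe et al. (2022).

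**Nonlinear independent component analysis.** Hyvärinen and Morioka (2017), Hyvärinen et al. (2019), Hälvä et al. (2021), and Schell and Oberhauser (2023) identify scalar sources under smooth mixing and conditions on derivatives of their densities. Gaussian exceptions are familiar in this literature. Khemakhem et al. (2020) exhibit the mean-shift rotation, and Hälvä et al. (2024) show that scalar Gaussian processes need distinct covariance kernels. Our contribution is to show that general blocks admit no other ambiguity besides regrouping. The results are not nested, because smoothness can also constrain variation that we treat as nuisance.

**Block identifiability.** Existing nonlinear guarantees use observed intervention targets (Lippe et al., 2022), additive decoders with linearly independent derivatives (Lachapelle et al., 2023), or rank conditions on score differences (Acartürk et al., 2026; Dadgostari and Nazemi, 2026). These are sufficient conditions. The closest structural result is the uniqueness theorem for linear ISA, which assumes finite dimension and finite covariance (Theis, 2006; Gutch and Theis, 2012). When $\dim V<\infty$, Setting I of Theorem 2 essentially combines that theorem with the linear identifiability of exponential families (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Nonparametric mechanisms require the general factorization in Theorem 4, and Setting II also requires Lemma 2.

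**Origins of the proof ideas.** The third-derivative identity in Theorem 4 adapts the argument that the center of a nondegenerate cubic form is commutative (Harrison, 1975). The spectral construction in Lemma 2 develops an idea of Sprekeler et al. (2014), who remove nonlinear functions of slow features already found. Schur's lemma was used for second-order linear ISA by Lahat et al. (2012). Decomposability is a classical notion (Linnik and Ostrovskii, 1977). The form of Theorem 1 parallels de Rham's (1952) decomposition of a Riemannian manifold into a flat factor and irreducible factors.

## 6 Discussion

**Limitations.** The results concern exact population laws and invertible representations. They hold almost everywhere, so they do not determine a mechanism at an individual state of probability zero. Setting I assumes common null sets across contexts and excludes instantaneous dependence between the newly drawn blocks. Theorems 1 and 2 require both models to be modular, and Theorem 3 removes this requirement only for the learner. We give no estimator and report no experiments.

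**Future work.** It remains to obtain quantitative bounds under approximate independence, to design objectives that enforce modularity when $V$ is infinite-dimensional, and to classify the further ambiguities created by instantaneous causal effects.

**Conclusion.** In modular models, the data determine the concepts up to regrouping and Gaussian rotation, however nonlinear the encoder is. If the concepts are irreducible and no two form a matched Gaussian pair, all finest modular fits have the same concepts and support the same constructive abstractions of them.

# Supplementary Materials

## A Terminology

| Term | Notation | Meaning | Defined in |
|---|---|---|---|
| Block representation | $X=(X_b)_b$ | Invertible tuple of decoupled statistics | Definition 3 |
| Feature space | $V$, $V_b$ | Linear space determined by the data, and the part belonging to block $b$ | Definition 4, Lemma 2 |
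| Concept | $Z_b=\pi_b(X_b)$ | Minimal sufficient part of a block | Definition 5 |
| Gaussian statistic | $G$ | Gaussian mean shift or Gaussian process | Definition 6 |
| Matched Gaussian pair | | Two concepts that can be rotated into each other | Definition 7 |
| Splitting | $p,q$ | Projection whose range and kernel are independent | Appendix B.1 |

## B Proofs

### B.1 Linear factorization without moments

In this subsection the probability space is arbitrary. The space $\mathcal L$ is the quotient of a complete metric vector space by the closed subspace of constants. It is therefore complete under the metric given by
$$
\|f\|_0=\inf_{c\in\mathbb R}\mathbb E\min(1,|f-c|).
$$
On a space of jointly Gaussian variables, $\|f\|_0$ is a continuous increasing function of the standard deviation that vanishes only at zero. On such a space, convergence and the Cauchy property are the same for $\|\cdot\|_0$ and for the covariance inner product $\langle\cdot,\cdot\rangle$.

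**Lemma 1.** *If $f$ and $f'$ are independent, then $\|f\|_0\le\|f+f'\|_0$. Hence a finite sum of independent closed subspaces of $\mathcal L$ is direct and closed.*

*Proof.* Conditioning on $f'$ gives $\mathbb E\min(1,|f+f'-c|)\ge\|f\|_0$ for every $c$. So the components of a zero sum vanish, and the components of a Cauchy sequence are Cauchy. ∎

Let $V\subseteq\mathcal L$ be a closed subspace. A *splitting* is a linear projection $p:V\to V$ such that $pV$ and $p'V$ are independent, where $p'=1-p$. Splittings are continuous by Lemma 1. Given a set $\mathcal P$ of splittings, a *commutator word* is an operator $m(pq-qp)m'$, where $p,q\in\mathcal P$ and $m,m'$ are possibly empty products of members of $\mathcal P$.

**Theorem 4 (Splittings commute outside a Gaussian summand).** *Let $W$ be the closed span of the ranges of all commutator words, and let $K$ be the intersection of their kernels. Then $V=W\oplus K$, the spaces $W$ and $K$ are independent, and $W$ is jointly Gaussian. The members of $\mathcal P$ preserve both spaces, act on $W$ as orthogonal projections, and commute on $K$.*

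*Proof.* Represent each integrable class by its centered version, and extend this choice linearly to $V$ using a Hamel basis. Put $\chi(f)=\mathbb Ee^{if}$. This function is continuous on finite-dimensional subspaces, and every splitting satisfies
$$
\chi(f)=\chi(pf)\,\chi(p'f). \tag{3}
$$
Let $V_\star=\{f\in V:\chi(tf)\ne0\text{ for }0\le t\le1\}$. This set contains all sufficiently small multiples of each $f$. By (3), every splitting maps it into itself.

Let $\mathcal G_0$ be the set of integrable $w\in V$ for which some linear functional $\gamma_w:V\to\mathbb R$ satisfies
$$
\delta(w,f):=\mathbb E[we^{if}]-i\gamma_w(f)\chi(f)=0\qquad\text{for all }f\in V_\star. \tag{4}
$$
The functional $\gamma_w$ is unique and depends linearly on $w$. Let $\mathcal G\subseteq\mathcal G_0$ consist of those $w$ with $\delta(w,f)=0$ for all $f\in V$. Both sets are vector spaces. We need both because $\chi$ may have zeros.

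*Step 1: $\mathcal G_0$ and $\mathcal G$ are Gaussian Hilbert spaces.* For $w\in\mathcal G_0$, equation (4) gives
$$
\tfrac{d}{ds}\chi(sw)=-s\gamma_w(w)\chi(sw)
$$
up to the first positive zero of $\chi(sw)$. The solution $e^{-s^2\gamma_w(w)/2}$ has no zero, so $w$ is Gaussian. Thus $\mathcal G_0$ is jointly Gaussian and lies in $V_\star$. Gaussian integration by parts gives $\gamma_w(w')=\langle w,w'\rangle$ for $w,w'\in\mathcal G_0$.

For $f\in V$, choose $t>0$ with $tf\in V_\star$. Then (4) gives
$$
|\gamma_w(f)|\le\frac{\|w\|_2}{t\,|\chi(tf)|}\qquad\text{for all }w\in\mathcal G_0. \tag{5}
$$
If $w_n\in\mathcal G_0$ converges to $w$ in $L^2$, then $w\in V$, and $\gamma_{w_n}$ converges pointwise by (5). Passing to the limit in $\delta(w_n,f)$ shows that both spaces are complete.

*Step 2: splittings preserve both spaces.* Let $w\in\mathcal G_0$ and let $p$ be a splitting. The variables $pw$ and $p'w$ are independent with an integrable sum. They are therefore integrable, and hence centered. Independence gives
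$$
\mathbb E[(pw)e^{if}]=\mathbb E[(pw)e^{ipf}]\,\chi(p'f)=\mathbb E[we^{ipf}]\,\chi(p'f).
$$
It follows that $pw\in\mathcal G_0$, with
$$
\gamma_{pw}=\gamma_w\circ p,\qquad \delta(pw,f)=\delta(w,pf)\,\chi(p'f)\quad\text{for all }f\in V. \tag{6}
$$
So $p$ also preserves $\mathcal G$. It is self-adjoint on $\mathcal G_0$, since $\langle pw,w'\rangle=\gamma_w(pw')=\langle w,pw'\rangle$.

*Step 3: commutators map into $\mathcal G_0$.* Let $C=pq-qp$ and $w=Cx$ with $x\in V$. Fix $f,y\in V$ with $\chi(f)\ne0$, and let $S$ be the span of $f,x,px,qx,pqx,qpx,y,py,qy$. On a small ball about $f$ in $S$, let $\psi$ be a continuous logarithm of $\chi$.

For $a\in pV$ and $a'\in p'V$, equation (3) gives
$$
\chi(h+a+a')\chi(h)=\chi(h+a)\chi(h+a').
$$
If $a,a'\in S$, the small mixed second differences of $\psi$ in these directions are continuous and lie in $2\pi i\mathbb Z$, so they vanish. Hence $\partial_a\partial_{a'}\psi=0$ in the sense of distributions. Consequently
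$$
\partial_{pv}\partial_{v'}\psi=\partial_{pv}\partial_{pv'}\psi=\partial_v\partial_{pv'}\psi
$$
whenever $v,v',pv,pv'\in S$, and the same holds for $q$. Applying these identities twice gives
$$
\partial_{pqx}\partial_y\partial_y\psi=\partial_{qx}\partial_{py}\partial_y\psi=\partial_x\partial_{py}\partial_{qy}\psi.
$$
The last expression is symmetric in $p$ and $q$. Therefore
$$
\partial_w\partial_y^2\psi=0. \tag{7}
$$

First take $f=0$ and $y=w$. By mollification and continuity, $\psi(sw)$ is a polynomial of degree at most two near $s=0$. The characteristic function of $w$ is thus smooth at zero, so $w\in L^2$.

We can now define $\eta(f)=\mathbb E[we^{if}]/\chi(f)$ wherever $\chi(f)\neq0$. This function is continuous on finite-dimensional subspaces, and $\partial_w\psi=i\eta$. Since $f$ and $y$ in (7) are arbitrary, $\eta$ is affine on every segment on which $\chi$ has no zero. Also $\eta(0)=0$. Hence $\eta$ is real-linear near zero in every finite-dimensional subspace, and it agrees on $V_\star$ with a single real-linear map on $V$. That map is purely imaginary because $\eta(-f)=\overline{\eta(f)}$. This proves (4), so $CV\subseteq\mathcal G_0$.

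*Step 4: commutators map into $\mathcal G$.* We have
$$
C=pqp'-p'qp,\qquad pqp'=Cp',\qquad p'qp=-Cp.
$$
By Steps 1 and 3, both $pqp'$ and $p'qp$ map $V$ into $\mathcal G_0\subseteq V_\star$. For $w\in\mathcal G_0$ and any $f\in V$, three applications of (6) show that $\delta(pqp'w,f)$ is a multiple of $\delta(w,p'qpf)$, which is zero. Likewise $\delta(p'qpw,f)=0$. Thus $C\mathcal G_0\subseteq\mathcal G$.

On $\mathcal G_0$, the operator $C$ is bounded and skew-adjoint. The closure of $C\mathcal G_0$ is therefore the orthogonal complement of its kernel. If $h\in\mathcal G_0$ and $Ch=0$, then (6) gives, for every $x\in V$,
$$
\langle h,Cx\rangle=\gamma_h(Cx)=-\gamma_{Ch}(x)=0.
$$
Hence $Cx\in\overline{C\mathcal G_0}\subseteq\mathcal G$.

*Step 5: the independent complement.* By Steps 1, 2, and 4, $W$ is a closed subspace of $\mathcal G$. Both $W$ and $K$ are $\mathcal P$-invariant by definition, and $\mathcal P$ commutes on $K$.

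By (5) and the Riesz theorem, each $f\in V$ has a unique $ef\in W$ with $\gamma_w(f)=\langle w,ef\rangle$ for all $w\in W$. The map $e$ is a linear projection onto $W$. It commutes with every $p\in\mathcal P$, because
$$
\langle w,epf\rangle=\gamma_{pw}(f)=\langle pw,ef\rangle=\langle w,pef\rangle.
$$
For $f\in\ker e$ and $w\in W\subseteq\mathcal G$, we have $\frac d{ds}\chi(f+sw)=-s\|w\|_2^2\,\chi(f+sw)$ for all $s$. Therefore $\chi(f+w)=\chi(f)\chi(w)$. Since $\ker e$ and $W$ are vector spaces, they are independent.

It remains to show that $\ker e=K$. Every commutator word $M$ satisfies $M=eM=Me$. Thus $\ker e\subseteq K$ and $MV=MW$. Conversely, if $f\in K$, then every commutator word annihilates $ef$. On $W$, the adjoint of a commutator word is again a commutator word. So $ef$ is orthogonal to every $MW=MV$, and hence to $W$. This gives $ef=0$. ∎

### B.2 The feature space determined by the data

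**Lemma 2.** *In either setting, there is a closed subspace $V\subseteq\mathcal L$, depending only on the data, such that every modular representation gives a decomposition $V=V_1\oplus\dots\oplus V_B$. Each $V_b$ is closed and generates the same $\sigma$-algebra as $Z_b$.*

*Proof.* In Setting I, use Definition 4. Lemma 1 gives $V\subseteq\bigoplus_bV_b$, and modularity gives the reverse inclusion.

In Setting II, fix an admissible pair $(t,J)$. We construct a closed space $E$ from the law of $(O_t,O_J)$ alone. We show that $E=\bigoplus_bE_b$ for every representation, where $E_b$ generates the same $\sigma$-algebra as the conditional expectations of Definition 5 for this pair. The lemma then follows from Lemma 1 by taking closed spans over all admissible pairs.

Identify $O_t$ with its blocks $(X_b)_b$, and $O_J$ with $(Y_b)_b$, where $Y_b=(X_b(O_s))_{s\in J}$. The pairs $(X_b,Y_b)$ are independent. Let $\mu$ and $\nu$ be the laws of $O_t$ and $O_J$. If both cases below apply, we use the first.

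*Case 1: a positive density.* The density with respect to $\mu\otimes\nu$ factors as $r(x,y)=\prod_br_b(x_b,y_b)$. Let $\lambda(y)$ and $\lambda_b(y_b)$ be the classes in $\mathcal L$ of $\log r(\cdot,y)$ and $\log r_b(\cdot,y_b)$.

Let $E$ be the smallest closed subspace containing $\lambda(y)-\lambda(y')$ for $\nu\otimes\nu$-almost all $(y,y')$. It exists because $\mathcal L$ is separable: it is the closed span of the support of the law of this difference. Define $E_b$ in the same way from $\lambda_b$. Since $\lambda=\sum_b\lambda_b$, Lemma 1 gives $E\subseteq\bigoplus_bE_b$.

Conversely, Fubini's theorem shows that $\lambda(y)$ lies in one fixed coset of $E$ for almost every $y$. Draw $y,y'$ independently from $\nu$, and let $y''$ be $y$ with its $b$-th block replaced by $y_b'$. Since $\nu$ is a product law, $y''$ also has law $\nu$. Therefore, almost surely,
$$
\lambda_b(y_b)-\lambda_b(y_b')=\lambda(y)-\lambda(y'')\in E. \tag{8}
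$$
Hence $E_b\subseteq E$.

To identify the generated $\sigma$-algebra, let $\mathcal S$ be a sub-$\sigma$-algebra of that of $X_b$. The functions $\int\varphi(y_b)r_b(\cdot,y_b)\,d\nu$ are all $\mathcal S$-measurable exactly when $r_b$ has an $\mathcal S\otimes\text{Borel}$-measurable version. The elements of $E_b$ are all $\mathcal S$-measurable exactly when $r_b(x_b,y_b)/r_b(x_b,y_b')$ has such a version in $(x_b,y_b)$, for almost every $y_b'$. These conditions are equivalent, because normalizing the ratio to have integral one in $y_b$ recovers $r_b$.

*Case 2: maximal correlation $\rho<1$.* On $L^2(\mu)$, define
$$
Af=\mathbb E\big[\mathbb E[f(O_t)\mid O_J]\,\big|\,O_t=\cdot\,\big].
$$
This is a positive self-adjoint contraction. It equals $\bigotimes_bA_b$, where $A_b$ is the corresponding operator for $(X_b,Y_b)$. Put $\theta=(1+\rho^2)/2\in(0,1)$. On centered functions, $A$ and every $A_b$ have norm at most $\theta$.

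For $k\ge1$, let $H_k$ and $H_k^b$ be the spectral subspaces of $A$ and $A_b$ for the interval $(\theta^k,1]$. Let $\mathcal F_k$ and $\mathcal F_k^b$ be the $\sigma$-algebras they generate. For $k=1$, these subspaces contain only constants.

The space $L^2(\mu)$ is the orthogonal sum, over sets $I$ of blocks, of the tensor products of the centered spaces of the blocks in $I$. Each summand is invariant under $A$. If a product of two or more numbers in $[0,\theta]$ exceeds $\theta^{k+1}$, each factor exceeds $\theta^k$. The joint spectral theorem therefore gives
$$
H_{k+1}=\sum_bH^b_{k+1}+H',\qquad H'\subseteq\bigotimes_bH_k^b, \tag{9}
$$
where $H'$ collects the summands with $|I|\ge2$. In particular, $\mathcal F_k=\bigvee_b\mathcal F_k^b$ for all $k$.

Let $E$ be the closed span in $\mathcal L$ of the residuals
$$
f-\mathbb E_\mu[f\mid\mathcal F_k],\qquad f\in H_{k+1},\ k\ge1,
$$
and define $E_b$ in the same way from $H^b_{k+1}$ and $\mathcal F_k^b$. Elements of $H'$ are $\mathcal F_k$-measurable and have residual zero. For $f\in H_{k+1}^b$, independence gives $\mathbb E_\mu[f\mid\mathcal F_k]=\mathbb E_\mu[f\mid\mathcal F^b_k]$. Thus (9) and Lemma 1 give $E=\bigoplus_bE_b$.

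By induction on $k$, the space $E_b$ generates $\bigvee_k\mathcal F_k^b$. The union of the $H_k^b$ is dense in $(\ker A_b)^\perp$. This is the closed span of the functions $\mathbb E[\varphi(Y_b)\mid X_b]$, as required. ∎

Lemma 2 shows that losslessness is shared by all modular representations of the same data. Indeed, if one is lossless, then $V$ generates the full $\sigma$-algebra. For any other modular representation and any bounded function $f$ of $\tilde X_c$, independence then gives
$$
f=\mathbb E[f\mid\tilde Z_1,\dots,\tilde Z_{\tilde B}]=\mathbb E[f\mid\tilde Z_c].
$$

We call subspaces of $\mathcal L$ decoupled if the statistics they generate are decoupled.

**Lemma 3.** *(i) In Setting I, suppose that $V$ is a finite sum of subspaces that are independent under $P$. Then they are decoupled, and each contains the log-likelihood ratios of the statistic it generates.*

*(ii) In either setting, if $Z_b$ is irreducible, then $V_b$ is not a sum of two nonzero decoupled closed subspaces. In Setting I, the converse holds when $V_b\neq0$.*

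*Proof.* For (i), decompose $\ell_u$ along the subspaces. The density $e^{\ell_u}$ is then a product of functions of independent statistics, which proves both claims.

For (ii), the statistics generated by two such subspaces would make $Z_b$ reducible, using (i) in Setting I. Conversely, suppose that $Z_b\simeq(A,A')$ is reducible in Setting I. The log-likelihood ratios of $A$ and $A'$ lie in $V$ and are functions of $X_b$, so they lie in $V_b$. They sum to $\ell_{u,b}$, so their closed spans sum to $V_b$. If the span for $A'$ were zero, then $A'\preceq Z_b\preceq A$, and independence would make $A'$ constant. The same applies to $A$. ∎

### B.3 Common refinement

*Proof of Theorem 1.* Lemma 2 gives $V=\bigoplus_bV_b=\bigoplus_c\tilde V_c$. The associated projections $p_b$ and $q_c$ are splittings under $P$. Apply Theorem 4 to this set of projections, and put
$$
W_b=p_bW,\qquad\tilde W_c=q_cW,\qquad K_{bc}=p_bq_cK=K\cap V_b\cap\tilde V_c.
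$$
The projections preserve $W$ and $K$ and commute on $K$, so
$$
V_b=W_b\oplus\bigoplus_cK_{bc},\qquad\tilde V_c=\tilde W_c\oplus\bigoplus_bK_{bc}. \tag{10}
$$

Let $N_{bc}$ be the statistic generated by $K_{bc}$. Let $G_b$ and $\tilde G_c$ list orthonormal bases of $W_b$ and $\tilde W_c$. Then $G$ and $\tilde G$ are two orthonormal bases of the separable Hilbert space $W$, which proves (ii). Equation (10) proves (iii). It remains to check decoupling and Definition 6.

*Setting I.* Under $P$, the space $W$ is independent of $K$. The spaces $p_bK$ are independent as $b$ varies, and for fixed $b$ the spaces $K_{bc}$ are independent as $c$ varies. So $W$ and the $K_{bc}$ are mutually independent, and Lemma 3(i) shows that they are decoupled. The same lemma shows that the log-likelihood ratio of $G$ lies in $W$. It therefore equals $\sum_jm_j(u)G^j$ plus a constant, where the $G^j$ are the coordinates of $G$ and $m(u)$ is square-summable. Hence $G\sim\mathcal N(m(u),I)$ under $P_u$. The same holds for $\tilde G$.

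*Setting II.* Let $\iota_tf=f(O_t)$. This is a continuous linear map into the random variables, modulo constants, on the probability space of the process. Let $\hat V$ be the closed span of all the $\iota_tV$.

By Lemma 1, $\hat V$ is the direct sum over $b$ of the closed spans of $\bigcup_t\iota_tV_b$, and similarly for $\tilde X$. This gives splittings $\hat p_b,\hat q_c$ of $\hat V$ with
$$
\hat p_b\iota_t=\iota_tp_b,\qquad\hat q_c\iota_t=\iota_tq_c. \tag{11}
$$
Apply Theorem 4 again to obtain $\hat V=\hat W\oplus\hat K$. By (11), $\iota_t$ intertwines corresponding commutator words. Hence $\iota_tW\subseteq\hat W$ and $\iota_tK\subseteq\hat K$ for every $t$.

The variables $w(O_t)$, for $w\in W$ and $t\in\mathbb T$, are therefore jointly Gaussian and independent of the process generated by $K$. The processes generated by the $K_{bc}$ are mutually independent, by varying first $b$ and then $c$ as above. ∎

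### B.4 Exact condition for block identifiability

*Proof of Theorem 2.* *(a)$\Rightarrow$(b).* It suffices to show that each $V_b$ lies in one $\tilde V_{\sigma(b)}$, since then $\tilde V_c=\bigoplus_{\sigma(b)=c}V_b$. By Lemma 3(ii), exactly one summand of $V_b$ in (10) is nonzero. If it is $K_{bc}$, take $\sigma(b)=c$. It remains to treat the blocks with $V_b=W_b$.

*Step 1: Setting I.* Orthogonal subspaces of $W_b$ are independent, so Lemma 3 forces $\dim W_b=1$. Two such blocks would form a matched Gaussian pair. Hence there is at most one, and then $W=W_b$ is a line. Exactly one $q_c$ acts on this line as the identity.

*Step 2: Setting II.* The maps $\iota_t:W\to\hat W$ are continuous between Gaussian Hilbert spaces, so they are bounded. Put $R_{st}=\iota_s^*\iota_t$. Then
$$
\operatorname{Cov}(w(O_s),w'(O_t))=\langle w,R_{st}w'\rangle.
$$
By (11) and self-adjointness of the projections, every $p_b$ and $q_c$ commutes with every $R_{st}$.

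Any bounded self-adjoint operator on $W_b$ that commutes with all $R_{st}$ is scalar. Otherwise, one of its spectral projections would divide $W_b$ into two nonzero subspaces with uncorrelated processes. These processes are jointly Gaussian and hence independent, contrary to Lemma 3(ii).

For $b'\ne b$, consider $M=p_{b'}q_c:W_b\to W_{b'}$, and suppose that $M\ne0$. Then $V_{b'}=W_{b'}$, and both $M^*M$ and $MM^*$ are positive scalars. So a multiple of $M$ is a surjective isometry that commutes with all $R_{st}$. It maps the basis $G_b$ to an orthonormal basis of $W_{b'}$ with the same covariance function. This is a matched Gaussian pair, contrary to (a).

Hence $q_cW_b\subseteq W_b$ for every $c$. The restriction of $q_c$ to $W_b$ is a scalar projection, so it is zero or the identity. Since $\sum_cq_c=1$, it is the identity for exactly one $c$.

*(b)$\Rightarrow$(c).* Every $\tilde Z_c$ is nonconstant, so $\sigma$ is onto. As $\tilde B=B$, it is a permutation, and $\tilde Z_{\sigma(b)}\simeq Z_b$. Neither implication has used losslessness.

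*(c)$\Rightarrow$(a).* Suppose that $X_1\simeq G$ and $X_2\simeq G'$ form a matched Gaussian pair. Replace these two blocks by $G^\pm=(G\pm G')/\sqrt2$. The new blocks are jointly Gaussian with zero cross-covariance, in every context or between any two times. They are therefore decoupled, and the new tuple is a block representation.

In Setting I, we must also check modularity. The space $V_1$ is a closed subspace of the closed span of the coordinates of $G$, and it generates $G$. A vector in that span orthogonal to $V_1$ would be independent of itself. So $V_1$ is the whole span, and the same holds for $V_2$ and $G'$. The log-likelihood ratios of $G^\pm$ are linear in $(G,G')$ up to constants, and thus lie in $V$.

The new representation is modular and, by the remark after Lemma 2, lossless. It therefore has $B$ nonconstant concepts. If (c) held, $G$ would be a function of one new block and hence independent of $G^+$ or of $G^-$. But under $P$, its first coordinate has covariance $1/\sqrt2$ with the first coordinate of each. ∎

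### B.5 Learners without a modularity constraint

*Proof of Theorem 3.* *(i).* By modularity of $X$ and Lemma 1, $\ell_{u,b}\in V\subseteq\bigoplus_c\tilde V_c$. So $\Lambda_b$ is a sum of independent processes, the $c$-th of which is a function of $\tilde Z_c$. At most one of them is nondeterministic. Hence $Z_b\preceq\tilde Z_c$ for some $c$.

*(ii).* Let $\Lambda_b$ have the law of $M+M'$, with independent nondeterministic processes $M$ and $M'$. Lemma 1 gives, for every finite linear combination,
$$
\Big\|\sum_ia_iM_{u_i}\Big\|_0\le\Big\|\sum_ia_i\ell_{u_i,b}\Big\|_0, \tag{12}
$$
and the same holds for $M'$. Since $\mathcal L$ is separable, each process is generated up to null sets by countably many of its coordinates. Collect these coordinates in independent random elements $A$ and $A'$.

Replace block $b$ by $(A,A')$. In context $u$, give it the density $e^{M_u+M_u'}$ with respect to the law of $(A,A')$. This density integrates to $\mathbb Ee^{\ell_{u,b}}=1$.

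The joint law of $(\Lambda_1,\dots,\Lambda_B)$ is unchanged in context $u_0$, and hence in every context. Modularity depends only on this law, so the new model is modular. The density factorizes, so treating $A$ and $A'$ as separate blocks gives a block representation. The concept is generated by $M+M'$, which is not a function of any one of its blocks.

*(iii).* Suppose that $\Lambda_b$ has the law of an independent sum $M+M'$. Restrict both processes to the contexts $u_i$, and take independent copies $M^1,M^2,M'^1,M'^2$. Each sum $M^j+M'^k$ lies in the range of $h$ almost surely, and
$$
(M^1+M'^1)+(M^2+M'^2)=(M^1+M'^2)+(M^2+M'^1).
$$
By (2), almost surely $M^1=M^2$ or $M'^1=M'^2$. These events are independent, so one of them has probability one. The corresponding process is deterministic at every $u_i$. By (12) and density of the span, it is deterministic at every $u$. ∎

### B.6 Modular model classes and the corollaries

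*Proof of Proposition 1.* *(a).* In either case, $F(u_0)$ and $F(u)$ are joined by a finite chain in the range of $F$ that changes one component $F_b$ at a time. Choose a context for each point of the chain. If a step from $v$ to $v'$ changes $F_b$, then
$$
\ell_{v',b}-\ell_{v,b}=\ell_{v'}-\ell_v\in V.
$$
The other steps leave the $b$-th ratio unchanged. Summing along the chain gives $\ell_{u,b}\in V$.

*(b).* Modulo constants, $\ell_u$ is the inner product of the vector of sufficient statistics with the difference between the natural parameters at $u$ and $u_0$. These differences span $\mathbb R^k$, so every sufficient statistic lies in $V$.

*(c).* Let $d_b(v)$ be the log-density of the intervention law of block $b$ with respect to its mechanism at $v$. Then
$$
\ell_{(v,I)}-\ell_{(v,\emptyset)}=\sum_{b\in I}d_b(v).
$$
The spanning condition gives $d_b(v)\in V$. With $u_0=(v_0,\emptyset)$, each $\ell_{(v,I),b}$ equals $d_b(v_0)$ or $d_b(v_0)-d_b(v)$, and so lies in $V$.

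The last statement follows from $V\subseteq\bigoplus_bV_b$, since modularity is equality in this inclusion. ∎

*Proof of Corollary 1.* Every representation is lossless, by the remark after Lemma 2. Consider one with $B$ nonconstant blocks. All pairs $(t,J)$ fall under Case 1 of Lemma 2. By (8), each $V_b$ therefore contains a nonconstant function
$$
f_b=\log r(\cdot,y)-\log r(\cdot,y''),
$$
which is $C^1$ on $\mathbb R^d$.

Since $P$ has a positive density and $\nabla f_b\ne0$ somewhere, the law of $f_b$ has a nonzero absolutely continuous part. The $f_b$ are independent, so the same is true of the law of $(f_1,\dots,f_B)$ on $\mathbb R^B$. A $C^1$ image of $\mathbb R^d$ is Lebesgue-null in $\mathbb R^B$ when $B>d$. Hence $B\le d$.

Choose a representation whose blocks are nonconstant and as numerous as possible. Its concepts are irreducible, since a reducible lossless block could be divided. If there is no matched Gaussian pair, Theorem 2(b) shows that every concept of another representation is a group of these concepts. An irreducible concept must be a group of size one. ∎

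*Proof of Corollary 2.* Put $\alpha_b=\beta_b\circ\pi_b$ and $\tilde\alpha_{\sigma(b)}=\beta_b\circ D_b^{-1}\circ\tilde\pi_{\sigma(b)}$. Theorem 2(c) gives
$$
\tilde\alpha_{\sigma(b)}(\tilde X_{\sigma(b)})=\alpha_b(X_b)
$$
almost surely under $P$, and hence under every $P_{(o,a)}$. So the left side of (1) is the same for the two models in every context $(o,a)$. The same identity gives $\tilde\tau(\tilde X(o))=\tau(X(o))$ for almost every $o$, so the right sides agree almost everywhere. Thus (1) holds for $\tilde L$. ∎
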